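# Provably Efficient Self-Play without Correlation or General-Sum Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-play, a learner deploys one policy for each side of an unknown zero-sum Markov game and is charged the duality gap of the pair. Bai and Jin (2020) obtained $\tilde O(\sqrt T)$ regret in tabular games by solving PPAD-complete subproblems. They asked whether this rate is possible in polynomial time and with function approximation. Later efficient algorithms changed the protocol by letting the two sides correlate their actions.

We answer both questions at once in the original protocol, with independent Markov policies. Our algorithm, VI-League, turns any pointwise confidence bounds into a self-play algorithm and solves only zero-sum matrix games. In $d$-dimensional linear Markov games it runs in polynomial time and has regret $\tilde O(\sqrt{d^3H^7T})$. For an arbitrary finite model class, we also show that self-play costs at most a factor $\sqrt\Lambda$ more than learning a best response to a known opponent, up to horizon and logarithmic factors. Here $\Lambda$ is the log-size of the class, and this factor is necessary.

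## 1 Introduction

This paper asks how much harder self-play is than single-agent reinforcement learning (RL). We use the protocol of Bai and Jin (2020). In each episode the learner picks two Markov policies and runs them independently against each other. Each policy is charged for what its best response would win from it. Exploration must therefore be done by policies that are themselves hard to exploit.

In single-agent RL, valid confidence bounds give an efficient algorithm at once: act greedily on the upper bound. In self-play, one side is greedy for the upper bound and the other for the lower bound. The pair must then be a Nash equilibrium of a *general-sum* game, so a zero-sum problem acquires a PPAD-complete step.

The standard remedy is to play a coarse correlated equilibrium (CCE) instead (Xie et al., 2020). This requires shared randomness that a best responder cannot see. Only the marginals of the CCE are certified, and running those marginals independently need not explore. We show that both the general-sum equilibrium and the correlation can be avoided.

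**Table 1.** Self-play regret up to logarithms. There are $S$ states, $A$ and $B$ actions, horizon $H$, feature dimension $d$, and $T$ steps in total.

| Setting | Algorithm | Regret | Play | Runtime |
|---|---|---|---|---|
| Tabular | Bai and Jin (2020) | $\sqrt{H^3S^2ABT}$ | independent | PPAD-complete step |
| Linear | Xie et al. (2020) | $\sqrt{d^3H^3T}$ | correlated | polynomial |
| Linear | **Corollary 2** | $\sqrt{d^3H^7T}$ | independent | polynomial |
| Confidence bounds of total width $\mathcal W$ | **Theorem 1** | $H^2\sqrt{(\mathcal W+H^3)T}$ | independent | zero-sum solves only |

**Our contribution.**

- We reduce self-play to confidence bounds and $O(\log^2T)$ zero-sum matrix games per state. To our knowledge, this gives the first polynomial-time $\tilde O(\sqrt T)$ algorithm with function approximation and independent policies.
- If best responses to known opponents can be learned with regret $\sqrt{Cn}$ in $n$ episodes, we show that self-play regret $\tilde O(\sqrt{C\Lambda T})$ is attainable.
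- We prove a matching lower bound for zero-sum games with $H=2$.

We do not resolve the other question of Bai and Jin, the exact minimax regret in tabular games. In particular, our dependence on $H$ is not claimed to be optimal.

### 1.1 Related Work

**Markov games.** Liu et al. (2021) sharpened the tabular bounds using CCEs. V-learning (Bai et al., 2020; Jin et al., 2021) replaces $AB$ by $A+B$, but certifies a policy built after training rather than the policies played. For matrix games, Hait et al. (2026) and Y. Zhang (2026) obtain duality gap $\tilde O(t^{-1/2})$ in every round $t$ with independent play.

**Function approximation.** Xie et al. (2020) treat linear Markov games with CCEs. The preprint arXiv:2612.45316 obtains nearly minimax rates, also with CCEs. Jin et al. (2022) and Huang et al. (2022) handle general function classes through global optimization and an exploiter whose own duality gap is not charged. Our hierarchy of policies is loosely analogous to the league of Vinyals et al. (2019).

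**Single-agent RL and decision making.** Our linear confidence bounds follow Jin et al. (2020), with the parameter rounding of Xie et al. (2020).

Section 4 builds on the decision-estimation framework (Foster et al., 2021; Foster, Golowich and Han, 2023). Foster, Foster, Golowich and Rakhlin (2023) bound multi-agent decision-estimation coefficients by single-agent ones, including for Markov games. The fixed-point step in our proof is their idea. Theorem 3 should be read as a black-box regret form of that principle, which Theorem 4 shows to be tight. The lower bound adapts the hidden-path idea of Hazan and Koren (2016).

## 2 Preliminaries

A zero-sum Markov game has horizon $H$, a countable state set $\mathcal S$, action sets of sizes $A$ and $B$, transitions $P_h(\cdot\mid s,a,b)$, and rewards $r_h(s,a,b)\in[0,1]$. We write $P_hf(s,a,b)$ for the expectation of $f$ at the next state. Matrices extend bilinearly to mixed strategies, and $\operatorname{clip}$ denotes truncation to $[0,H]$.

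**Policy and value function.** Markov policies $\mu$ and $\nu$ assign a mixed action to each step and state. The two players sample independently. The expected remaining reward is $V_h^{\mu,\nu}(s)$.

**Best response and regret.** Let $V_h^{\dagger,\nu}=\sup_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$. There are $K$ episodes, and $T=HK$. An adversary chooses the initial state $s_1^k$ based on earlier episodes. If the learner deploys $(\mu^k,\nu^k)$, then

$$
\operatorname{Regret}(K)=\sum_{k=1}^K\Big[V_1^{\dagger,\nu^k}(s_1^k)-V_1^{\mu^k,\dagger}(s_1^k)\Big].
$$

**Confidence oracles.** Before episode $k$, a confidence oracle uses past data to supply a reward estimate $\hat r_h^k$ and a width function $\beta_h^k$ with values in $[0,2H]$. It also returns an estimate $\hat P_h^kf$ for each submitted $f:\mathcal S\to[0,H]$. The oracle has *total width $\mathcal W$* on a run if

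$$
|\hat r_h^k-r_h|+|\hat P_h^kf-P_hf|\le\beta_h^k
\qquad\text{and}\qquad
\sum_{k,h}\beta_h^k(s_h^k,a_h^k,b_h^k)^2\le\mathcal W. \tag{1}
$$

The first inequality must hold pointwise, for all $k$, $h$ and submitted $f$.

### 2.1 Linear games

A game is *linear* if there is a known feature map $\phi(s,a,b)\in\mathbb R^d$ with $\|\phi\|\le1$ such that:

- $r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|\le\sqrt d$;
- for every $f:\mathcal S\to[0,H]$, $P_hf=\langle\phi,w_{h,f}\rangle$ with $\|w_{h,f}\|\le H\sqrt d$.

Tabular games are the case $d=SAB$.

## 3 Main Results

### 3.1 Algorithm description

A general-sum equilibrium gives a pair whose duality gap is bounded by the uncertainty *on its own trajectory*. We drop this requirement and build a sequence of pairs, called levels. The gap of level $j$ is bounded by the uncertainty on the trajectory of level $j+1$. Higher levels have weaker guarantees, so we play them less often.

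Fix

$$
\alpha=\frac1{2H},\quad L=4H^2,\quad J=\lceil\log_2(2T)\rceil,\quad
\xi=\frac1{H^2K},\quad N=2J+\lceil\log_2(2H/\xi)\rceil,
$$

and put

$$
\lambda_{j,h}=L^j\Big(1+\frac{H+1-h}{H}\Big)\in[L^j,2L^j].
$$

Let $p_j=(2L)^{-2j}$ for $1\le j\le J$, and $p_0=1-\sum_{j=1}^Jp_j$.

The basic subroutine takes a payoff matrix $M$ of value zero, a nonnegative uncertainty matrix $G$, and a column strategy $y^0$. It adds a small component that punishes rows seeking uncertainty against $y^0$. That component creates uncertainty of its own, so a smaller one is added, and so on.

> **Algorithm 1: Harden$(M,G,y^0)$**
>
> 1. For $i=0,\dots,N-1$, form $W_i(a,b)=\alpha M(a,b)+G(a,y^i)$. Find $(x^{i+1},y^{i+1})$ with duality gap at most $\xi$ in the zero-sum game $W_i$. Set $t_i=\max_aW_i(a,y^{i+1})$.
> 2. Return the strategy $y=\sum_{i=0}^N\alpha^iy^i\big/\sum_{i=0}^N\alpha^i$.
> 3. Return the *witness* $(x^{i+1},y^i)$ for an $i$ maximizing $t_i$.

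A row strategy is hardened by applying the same routine to $-M^\top$ and $G^\top$. The witness pairs strategies from consecutive games. It is nearly optimal in $M$ and collects the uncertainty that could not be punished away, so it can seed the next level.

> **Algorithm 2: Value Iteration with a League (VI-League)**
>
> In each episode, set $V_{H+1}=0$ and $R_{j,H+1}=0$ for all $j$. For $h=H,\dots,1$, define the following at each state $s$.
>
> 1. Set $Q=\operatorname{clip}(\hat r_h+\hat P_hV_{h+1})(s,\cdot,\cdot)$, $V_h(s)=\operatorname{val}(Q)$, and $M=Q-V_h(s)$.
> 2. For $1\le j\le J+1$, set $G_j=\operatorname{clip}\big(\max_{1\le i\le j}\hat P_hR_{i,h+1}+2\beta_h\big)(s,\cdot,\cdot)$.
> 3. Let the seed $(x_0,y_0)$ be an equilibrium of $M$.
> 4. For $j=0,\dots,J$:
>    - Harden $x_j$ and $y_j$ with the matrices $M$ and $\lambda_{j,h+1}G_{j+1}$. Call the results $\mu_{j,h}(s)$ and $\nu_{j,h}(s)$.
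>    - Among the two witnesses and $(x_j,y_j)$, let the next seed $(x_{j+1},y_{j+1})$ maximize $G_{j+1}$. Call the maximum $R_{j+1,h}(s)$.
>
> Draw $j$ with probability $p_j$, and play $(\mu_j,\nu_j)$ for the episode.

All solvers and tie-breaking rules are deterministic. The level is drawn before the episode, and regret is charged to the pair actually drawn. Nothing is hidden from the best responder.

### 3.2 Guarantees for General Markov Games

**Theorem 1 (Regret bound for VI-League).** *Let $p\in(0,1/3)$. Suppose the oracle has total width $\mathcal W$ with probability at least $1-p$. Then, with probability at least $1-3p$,*

$$
\operatorname{Regret}(K)\le O\Big(H^2\sqrt{\big(\mathcal W+H^3\log(1/p)\big)T}\Big).
$$

*Given the oracle's estimates, evaluating all values and policies at one step and state takes $O(\log^2(2T))$ zero-sum matrix-game solves.*

The proof is in Appendix A.

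**Why errors do not compound.** Losing a constant factor at every step would cost $2^{\Omega(H)}$ overall. Hardening changes a seed by weight at most $1/(2H)$, so it preserves the seed's exploration up to a constant over the whole episode. The larger loss, a factor $L$, occurs between levels instead of between steps. The sampling probabilities absorb it, because

$$
\sum_{j<J}\frac{p_jL^j}{\sqrt{p_{j+1}}}\le\sum_{j\ge0}2L\cdot2^{-j}=4L. \tag{2}
$$

### 3.3 Guarantees for Linear Markov Games

With ridge regression as the oracle, the functions in Algorithm 2 need to be evaluated only at observed states.

**Corollary 2 (Polynomial-time self-play in linear games).** *In a linear Markov game, VI-League can be implemented in time $\operatorname{poly}(d,A,B,T,\log(1/p))$. With probability at least $1-3p$,*

$$
\operatorname{Regret}(K)\le O\big(\sqrt{d^3H^7T\iota^3}\big),\qquad \iota=\log(2dT/p).
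$$

The regret does not depend on the numbers of states or actions.

## 4 Arbitrary Model Classes

Pointwise confidence bounds are not always available. Setting computation aside, it is enough that best responses can be learned.

We allow $m$ players with known rewards in $[0,1]$ and finitely many states and actions. The transitions belong to a known finite class $\mathcal P$. Let $\mathcal P_h$ be its set of step-$h$ kernels, and put

$$
\Lambda=\max\Big\{1,\sum_h\log|\mathcal P_h|\Big\}.
$$

In this section the initial state is revealed before policies are chosen. The regret of an episode is the sum of the players' gains from best responding. For two-player zero-sum games this is the duality gap.

**Definition.** The class has *best-response complexity $C$* if the following holds for every player $i$, Markov product policy $\pi_{-i}$ of the other players, initial state, and $n\le K$. Some single-agent algorithm has expected regret at most $\sqrt{Cn}$ over $n$ episodes against $\pi_{-i}$, under every $P\in\mathcal P$. The algorithm may know $\pi_{-i}$ and observe whole trajectories.

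**Theorem 3 (Self-play from best responses).** *If $\mathcal P$ has best-response complexity $C\ge H^3$, then some algorithm playing independent Markov policies has*

$$
\mathbb E\operatorname{Regret}(K)\le O\big(m\sqrt{C\Lambda T}\,\log(2K)\big).
$$

The proof is in Appendix B. It uses a fixed point and does not give an efficient algorithm.

## 5 Towards the Optimal Regret

The factor $\sqrt\Lambda$ cannot be removed, even though $C$ already accounts for learning in the same class.

**Theorem 4 (Regret lower bound).** *Let $\ell\ge2$ be an integer, $C\ge1$, and $K\ge C\ell$. There is a class of two-player zero-sum games with $H=2$, best-response complexity $C$, and $\Lambda\le\ell\log(12K\ell)$ such that every self-play algorithm satisfies*

$$
\max_{P\in\mathcal P}\mathbb E\operatorname{Regret}(K)\ge\frac1{24}\sqrt{C\ell K}.
$$

The proof is in Appendix C. Thus, for two players and constant horizon, Theorem 3 is tight in $C$, $\Lambda$ and $K$ up to logarithms.

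## 6 Conclusion

Pointwise confidence bounds suffice for efficient $\tilde O(\sqrt T)$ self-play with independent Markov policies. For arbitrary finite classes and constant horizon, the worst-case statistical price of self-play over best-response learning is $\tilde\Theta(\sqrt\Lambda)$.

Two questions remain. Can the factor $H^2$ in Theorem 1 be removed in polynomial time? Can Theorem 3 be made oracle-efficient for zero-sum games?

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

For a matrix $M$ of value zero, define the exploitabilities

$$
\operatorname{ex}(y)=\max_aM(a,y),\qquad \operatorname{ex}(x)=-\min_bM(x,b).
$$

Both are nonnegative.

**Lemma 5 (Hardening).** *Suppose $0\le G\le\xi\alpha^{-N}$ entrywise. Let Harden return $y$ and the witness $(x',y')$, and put $g=G(x',y')$. Then:*

1. $y\ge(1-\alpha)y^0$ *coordinatewise;*
2. $\max_a(M+G)(a,y)\le\operatorname{ex}(y^0)+g+2\xi$;
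3. $\max\{\operatorname{ex}(x'),\operatorname{ex}(y')\}\le\max\{\operatorname{ex}(y^0),(g+\xi)/\alpha\}$.

*Proof.* Let $Z=\sum_{i=0}^N\alpha^i$. Since $1\le Z\le1/(1-\alpha)$, part 1 holds.

Let $t=\max_it_i$. Since $G\ge0$, we have $t_i\ge\alpha\operatorname{ex}(y^{i+1})\ge0$. At the maximizing index, the duality-gap condition gives $\alpha M(x',b)+g\ge t-\xi$ for all $b$. Hence

$$
\alpha\operatorname{ex}(x')+t\le g+\xi. \tag{3}
$$

This bounds $\operatorname{ex}(x')$. Either $y'=y^0$, or $y'=y^i$ with $i\ge1$. In the second case $\alpha\operatorname{ex}(y')\le t_{i-1}\le t\le g+\xi$. Part 3 follows.

Finally, for every row $a$,

$$
\begin{aligned}
Z\,(M+G)(a,y)
&=M(a,y^0)+\sum_{i=0}^{N-1}\alpha^i\big[\alpha M(a,y^{i+1})+G(a,y^i)\big]+\alpha^NG(a,y^N)\\
&\le\operatorname{ex}(y^0)+Zt+\xi.
\end{aligned}
$$

Divide by $Z$ and use (3) to obtain part 2. ∎

Every call in Algorithm 2 satisfies the hypothesis, because $\lambda_{j,h+1}G_{j+1}\le2HL^J\le\xi\alpha^{-N}$.

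Fix an episode and omit its index. Put $R_{0,h}=0$.

**Lemma 6 (Seeds).** *At every step and state, and for $0\le j\le J$, we have $0\le R_{j,h}\le R_{j+1,h}\le H$. Moreover,*

$$
e_j:=\max\{\operatorname{ex}(x_j),\operatorname{ex}(y_j)\}
\le\frac{L^j}{H}R_{j,h}(s)+2H\xi.
$$

*Proof.* The matrices $G_j$ increase with $j$ and have entries in $[0,H]$. The old seed is a candidate for the new one. This proves the first claim.

For the second, $e_0=0$. Each witness at level $j$ has $g\le2L^jR_{j+1,h}(s)$. Lemma 5(3) gives

$$
e_{j+1}\le\max\{e_j,\ 4HL^jR_{j+1,h}(s)+2H\xi\}.
$$

Induction, the first claim, and $4H=L/H$ finish the proof. ∎

Now suppose the first inequality in (1) holds in this episode. Since $R_{i,h+1}$ increases with $i$,

$$
\min\{H,\ P_hR_{j,h+1}+\beta_h\}\le G_j\le P_hR_{j,h+1}+3\beta_h. \tag{4}
$$

**Lemma 7 (The next level bounds the gap).** *For $0\le j\le J$,*

$$
V_1^{\dagger,\nu_j}-V_1^{\mu_j,\dagger}\le4L^jR_{j+1,1}+8/K.
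$$

*Proof.* Let $\zeta_h=4H\xi(H+1-h)$. We prove by backward induction that

$$
V_h^{\dagger,\nu_j}\le V_h+\lambda_{j,h}R_{j+1,h}+\zeta_h. \tag{5}
$$

The case $h=H+1$ is trivial. At step $h$, let $Q^\dagger=r_h+P_hV_{h+1}^{\dagger,\nu_j}$, which lies in $[0,H]$. By induction and (1),

$$
Q^\dagger-Q\le\beta_h+\lambda_{j,h+1}P_hR_{j+1,h+1}+\zeta_{h+1}.
$$

Clipping does not affect this bound: if it lowers the estimate, then $Q=H\ge Q^\dagger$. We also have $Q^\dagger-Q\le H$ and $\lambda_{j,h+1}\ge1$. Thus (4) gives

$$
Q^\dagger\le Q+\lambda_{j,h+1}G_{j+1}+\zeta_{h+1}.
$$

Evaluate against $\nu_{j,h}(s)$ and maximize over rows. Lemma 5(2) yields

$$
V_h^{\dagger,\nu_j}(s)\le V_h(s)+e_j+\lambda_{j,h+1}R_{j+1,h}(s)+2\xi+\zeta_{h+1}.
$$

Lemma 6 and $\lambda_{j,h}=\lambda_{j,h+1}+L^j/H$ now give (5).

The same argument for the row player gives $V_h^{\mu_j,\dagger}\ge V_h-\lambda_{j,h}R_{j+1,h}-\zeta_h$. Subtract at $h=1$, where $\lambda_{j,1}=2L^j$ and $\zeta_1=4/K$. ∎

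**Lemma 8 (Each level explores).** *For $1\le j\le J$,*

$$
R_{j,1}(s_1)\le12\,\mathbb E_{\mu_j,\nu_j}\sum_{h=1}^H\beta_h(s_h,a_h,b_h).
$$

*Proof.* By Lemma 5(1) and $G_j\ge0$,

$$
R_{j,h}(s)=G_j(x_j,y_j)\le(1-\alpha)^{-2}\,G_j\big(\mu_{j,h}(s),\nu_{j,h}(s)\big).
$$

Apply the upper bound in (4), unroll over $h$, and use $(1-\alpha)^{-2H}\le4$. ∎

*Proof of Theorem 1.* Condition on the history through the choice of $s_1^k$. Let $Y_k$ be the conditional expectation of $\sum_h\beta_h^k(s_h^k,a_h^k,b_h^k)^2$, including the draw of the level. Lemma 8 and Cauchy–Schwarz give

$$
p_j\,R_{j,1}(s_1^k)^2\le144HY_k\qquad(1\le j\le J).
$$

Use Lemma 7 for levels below $J$ and the trivial bound $H$ for level $J$. By (2), the conditional expected regret of the episode is at most

$$
48\sqrt{HY_k}\sum_{j<J}\frac{p_jL^j}{\sqrt{p_{j+1}}}+p_JH+\frac8K
\le192L\sqrt{HY_k}+\frac9K. \tag{6}
$$

For an adapted sequence $X_k\in[0,b]$ with conditional means $m_k$, each of the following holds with probability at least $1-p$:

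$$
\sum_kX_k\le2\sum_km_k+b\log(1/p),\qquad
\sum_km_k\le2\sum_kX_k+2b\log(1/p).
$$

These follow from exponential supermartingales, using $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

Apply the first inequality to the episode regrets, with $b=H$. Apply the second to the sums of squared widths, with $b=4H^3$. On the oracle's good event, (6) holds for every $k$, and

$$
\sum_kY_k\le2\mathcal W+8H^3\log(1/p).
$$

Cauchy–Schwarz therefore gives

$$
\operatorname{Regret}(K)\le384L\sqrt{T\big(2\mathcal W+8H^3\log(1/p)\big)}+18+H\log(1/p).
$$

The last two terms are absorbed when $\log(1/p)\le T$. Otherwise the trivial bound $\operatorname{Regret}(K)\le T$ suffices.

At each step and state, the algorithm solves $1+2N(J+1)$ matrix games. ∎

### A.2 Proof of Corollary 2

At step $h$ of episode $k$, let $\phi_i$ and $s_i'$, for $i<k$, be the past features and next states. Put $\Sigma=I+\sum_i\phi_i\phi_i^\top$. For a submitted $f$, compute

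$$
w=\Sigma^{-1}\sum_i\phi_if(s_i').
$$

Compute the reward weights in the same way. Round the entries of these vectors, and of $\Sigma^{-1}$, to multiples of $1/(2d(K+1))$. The rounded matrix $\Omega$ satisfies $\frac12\Sigma^{-1}\preceq\Omega\preceq\frac32\Sigma^{-1}$. Rounding a weight vector changes its prediction by at most $\|\phi\|_{\Sigma^{-1}}$.

The oracle returns the rounded linear predictions, truncated to $[0,H]$, or to $[0,1]$ for rewards. For a large absolute constant $c$, its width is

$$
\beta=\min\{2H,\ c\,dH\iota\,\|\phi\|_\Omega\}.
$$

The functions $V_{h+1}$ and $R_{j,h+1}$ are determined by $(J+3)d+d^2$ rounded numbers of magnitude $O(T)$. They therefore belong to a fixed finite class $\mathcal F$ with $\log|\mathcal F|=O(d^2\iota^2)$. No continuity of the game solver is needed.

For fixed $f$ and $h$, let $\epsilon_i=f(s_i')-\langle\phi_i,w_{h,f}\rangle$. These are martingale differences bounded by $H$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$ and simultaneously for all $k\le K$,

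$$
\Big\|\sum_{i<k}\phi_i\epsilon_i\Big\|_{\Sigma^{-1}}^2
\le H^2\big(d\log(1+K)+2\log(1/\delta)\big).
$$

Take $\delta=p/(H|\mathcal F|)$ and a union bound. Since

$$
w-w_{h,f}=\Sigma^{-1}\Big(\sum_i\phi_i\epsilon_i-w_{h,f}\Big),
$$

the prediction error is $O(dH\iota)\|\phi\|_{\Sigma^{-1}}$. The reward error is at most $(\sqrt d+1)\|\phi\|_{\Sigma^{-1}}$. By truncation, the two errors also sum to at most $2H$. This proves the first part of (1).

The elliptical potential inequality, $\sum_k\|\phi_k\|_{\Sigma_k^{-1}}^2\le2d\log(1+K)$, gives $\mathcal W=O(d^3H^3\iota^3)$. Theorem 1 then yields the regret bound.

In each episode and step, the local procedure is evaluated at no more than $K$ states. Each evaluation uses only that step's stored parameters. The initial zero-sum game is a linear program, and the others need only inverse-polynomial accuracy $\xi$. The total time is polynomial. ∎

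## Appendix B. Proofs for Section 4

For distributions $u,v$, let $\operatorname{hel}(u,v)=1-\sum_z\sqrt{u(z)v(z)}$. We use the standard inequalities

$$
\operatorname{TV}\le\sqrt{2\operatorname{hel}},\qquad
2\operatorname{hel}\le\operatorname{KL},\qquad
\mathbb E_vf\le2\mathbb E_uf+4\operatorname{hel}(u,v)\quad(0\le f\le1). \tag{7}
$$

Fix an initial state and a reference model $\hat P$, not necessarily in $\mathcal P$. Hats denote values in $\hat P$. Define

$$
D(P,\pi)=\mathbb E_{\hat P,\pi}\sum_h\operatorname{hel}\big(P_h(\cdot\mid s_h,\mathbf a_h),\hat P_h(\cdot\mid s_h,\mathbf a_h)\big).
$$

Coupling the trajectories step by step and applying Cauchy–Schwarz gives, for any player,

$$
|V_P^\pi-\hat V^\pi|\le\sqrt{2H^3D(P,\pi)}. \tag{8}
$$

**Lemma 9 (Change of measure).** *Run the same adaptive procedure for finitely many transitions under $P$ and $\hat P$. If the expected sum of one-step $\operatorname{hel}$ distances under $\hat P$ is at most $2^{-10}$, then the two laws have total variation at most $1/4$.*

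*Proof.* Stop just before a transition would take the cumulative distance above $1/128$. With remaining budget $b$, the affinity $1-\operatorname{hel}$ of the stopped laws is at least $1-b$. This follows by backward induction, since a step of distance $u\le b$ gives $(1-u)(1-b+u)\ge1-b$.

The stopped laws thus have total variation at most $1/8$. By Markov's inequality, early stopping has probability at most $1/8$ under $\hat P$. Every event therefore has $\hat P$-probability at most its $P$-probability plus $1/4$. ∎

Now fix a player $i$ and a Markov policy $\pi_{-i}$. Let $\mathcal O(\pi_{-i})$ be the polytope of player $i$'s state-action occupancy measures under $\hat P$. Both $\hat V$ and $D(P,\cdot)$ are linear functions of $o\in\mathcal O(\pi_{-i})$. Write $V_P^*$ and $\hat V^*$ for best-response values, and let $\kappa_n=5\sqrt{C/n}$.

**Lemma 10 (A learner gives a test).** *For $n\le K$, there is $o_n\in\mathcal O(\pi_{-i})$ with $\hat V^*-\hat V(o_n)\le2\kappa_n$ such that, for all $P\in\mathcal P$,*

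$$
V_P^*>\hat V^*+\kappa_n\quad\Longrightarrow\quad D(P,o_n)>2^{-10}/n.
$$

*Proof.* Put $\rho=\sqrt{Cn}$. Run the single-agent algorithm in $\hat P$, extending it arbitrarily to histories that are impossible in $\mathcal P$. Let $\sigma_t$ be its policy in episode $t$.

Let $\tau$ be the first time that $\sum_{t\le\tau}(\hat V^*-\hat V^{\sigma_t})\ge5\rho$, or $n$ if there is none. After $\tau$, play an optimal policy for $\hat P$. Let $o_n$ be the expected average occupancy over all $n$ episodes. The total suboptimality in $\hat P$ is at most $5\rho+H\le6\rho$, which proves the first claim.

Suppose some $P$ violates the implication. Whether or not the threshold is reached, every run satisfies

$$
\sum_{t\le\tau}(V_P^*-\hat V^{\sigma_t})\ge5\rho.
$$

By Markov's inequality, the event $\sum_{t\le\tau}(V_P^*-V_P^{\sigma_t})\le4\rho$ has probability at least $3/4$ under $P$. By Lemma 9, it has probability at least $1/2$ under $\hat P$. Hence

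$$
\mathbb E_{\hat P}\sum_{t\le n}|V_P^{\sigma_t}-\hat V^{\sigma_t}|\ge\rho/2.
$$

But (8) and Jensen's inequality bound this expectation by $\sqrt{2^{-9}H^3n}<\rho/2$, a contradiction. ∎

**Lemma 11 (A joint policy).** *For $n\le K$, let $I=\lceil\log_2n\rceil$ and $\gamma=2^{11}(I+1)n\kappa_n$. There is a Markov product policy $\pi$ whose one-episode regret under every $P\in\mathcal P$ is at most*

$$
m\big(4\kappa_n+2\gamma D(P,\pi)\big).
$$

*Proof.* First fix $i$ and $\pi_{-i}$. For $0\le j\le I$, put $n_j=\lceil n/2^j\rceil$ and $c_j=\kappa_{n_j}$. Then $c_j\le c_{j+1}\le2c_j$, $c_I\ge H$, and $c_j^2n_j=c_0^2n$.

Mix the occupancies $o_{n_j}$ with weights $c_0/((I+1)c_j)$, and put the remaining weight on an optimal occupancy for $\hat P$. The mixture $o$ satisfies $\hat V^*-\hat V(o)\le2c_0$.

If $V_P^*-\hat V^*\in(c_j,c_{j+1}]$, then Lemma 10 gives

$$
\gamma D(P,o)\ge\frac{\gamma\,2^{-10}c_0}{(I+1)c_jn_j}=2c_j\ge V_P^*-\hat V^*.
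$$

Otherwise $V_P^*-\hat V^*\le c_0$. In both cases,

$$
V_P^*-\hat V(o)\le3\kappa_n+\gamma D(P,o)\qquad\text{for all }P\in\mathcal P. \tag{9}
$$

Now consider tuples $(\pi_i,o_i)_{i\le m}$, where $o_i$ consists of one state-action distribution per step. Map such a tuple to the set of all $(\pi_i',o_i')_{i\le m}$ for which:

- $o_i'\in\mathcal O(\pi_{-i})$ satisfies (9) against $\pi_{-i}$;
- $o_{i,h}(s,a)=\pi_{i,h}'(a\mid s)\sum_{a'}o_{i,h}(s,a')$ for all $h,s,a$.

These sets are nonempty and convex. The graph is closed because all constraints are continuous. Kakutani's theorem gives a fixed point. By induction on $h$, at that point $o_i$ is player $i$'s occupancy under $\pi$ and $\hat P$.

Finally, apply (8) and $\sqrt{2H^3D}\le\kappa_n+n\kappa_nD$, and sum (9) over the players. ∎

*Proof of Theorem 3.* If $K<H\Lambda$, the trivial bound $mT$ suffices. Otherwise take $n=\lceil K/(H\Lambda)\rceil$.

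For each $h$, let $\hat P_h^k$ be the average of $\mathcal P_h$, weighted by the likelihood of the past step-$h$ transitions. Play a policy $\pi^k$ given by Lemma 11 for $\hat P^k$ and $s_1^k$.

Let $P$ be the true model. The predictive likelihoods telescope, so

$$
\sum_k\log\frac{P_h(s_{h+1}^k\mid s_h^k,\mathbf a_h^k)}{\hat P_h^k(s_{h+1}^k\mid s_h^k,\mathbf a_h^k)}\le\log|\mathcal P_h|.
$$

Let $\operatorname{KL}_k$ be the divergence of episode $k$'s true trajectory law from its law under $\hat P^k$. Summing over $h$ and taking expectations gives $\mathbb E\sum_k\operatorname{KL}_k\le\Lambda$.

Applying (7) at each step gives $D(P,\pi^k)\le(1+2H)\operatorname{KL}_k$. Therefore

$$
\mathbb E\operatorname{Regret}(K)\le m\big(4K\kappa_n+6\gamma H\Lambda\big)
=O\big(m\sqrt{CH\Lambda K}\,\log(2K)\big).\qquad∎
$$

## Appendix C. Proofs for Section 5

**The class.** Set

$$
A=B=12K\ell,\qquad q=\frac{\ell}{8K},\qquad \varepsilon=\frac1{12}\sqrt{\frac{C\ell}{K}}.
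$$

Both players use the action set $[A]$, and the initial state is fixed. A model is a sequence of distinct actions $z_1,\dots,z_\ell$. Action $z_j$ has rank $j$, and all other actions have rank zero. The *successor* of an action of rank $j$ is $z_{\min\{j+1,\ell\}}$.

At step 1 the players choose $a,b$ and receive no reward. The next state contains a Bernoulli bit with mean

$$
\tfrac12+\varepsilon\operatorname{sign}(\operatorname{rank}a-\operatorname{rank}b),
$$

which is the reward at step 2. Independently, with probability $q$, the state also contains a *hint* listing the ranks and successors of both actions. All models share the final transition, so $\Lambda\le\ell\log A$.

**Best responses are easy.** Action $z_\ell$ is a best response to every action. Against a fixed opponent, play the successor of the highest-ranked opponent action seen in a hint. Play arbitrarily before the first hint.

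In episode $t$, this does worse than $z_\ell$ only if the opponent's current rank exceeds all its previously hinted ranks. The loss is then at most $2\varepsilon$. Let $X\sim\operatorname{Bin}(t-1,q)$ count the earlier hints. By exchangeability, that event has probability at most

$$
\mathbb E\frac1{1+X}\le\min\Big\{1,\frac1{qt}\Big\}\le\frac1{\sqrt{qt}}.
$$

The expected regret over $n$ episodes is therefore at most $4\varepsilon\sqrt{n/q}\le\sqrt{Cn}$. The same argument applies to either player.

**Self-play is hard.** Draw the model uniformly. After the $j$-th hint, for $j\le\ell$, also reveal $z_j$ to the learner. Call an action *lucky* if it is played while it is an unrevealed member of the sequence.

Until a lucky action is played, the observations depend on the sequence only through its revealed prefix. The remaining members are thus uniform among the actions neither played nor revealed. There are at least $A-2K-\ell$ such actions. A union bound over the $2K$ actions played gives

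$$
\Pr(\text{some lucky action})\le\frac{2K\ell}{A-2K-\ell}\le\frac29.
$$

The expected number of hints is $\ell/8$, so there are at most $\ell/2$ hints with probability at least $3/4$. Hence, with probability at least $1/2$, the learner never plays $z_\ell$.

Using $z_\ell$ as the response on both sides shows that the gap of $(\mu^k,\nu^k)$ is at least $\varepsilon(1-\mu^k(z_\ell))$. Consequently,

$$
\mathbb E\operatorname{Regret}(K)\ge\varepsilon\sum_k\Pr(a_1^k\ne z_\ell)
\ge\frac{\varepsilon K}{2}=\frac1{24}\sqrt{C\ell K}.
$$

Some model attains at least this average, which proves Theorem 4. ∎
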